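# Short proofs of relaxation dominance and cut tightness for the close-enough TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the Close-Enough Traveling Salesman Problem (CETSP), which asks for a shortest closed route through a depot that meets each of several disks. Araya, Angulo and Castro proved that the continuous relaxation of its perspective formulation dominates that of its big-M formulation when both use the same tour constraints. We derive this result in a few lines from the identity $sD+tD=(s+t)D$, valid for convex $D$ and $s,t\ge0$. The same identity and two collinear instances give the rest of their comparison of relaxations. We also reprove the validity and tightness of their dual cuts without forming a conic dual. Under their assumptions (a dual solution that is constant along a stretch of the tour, and a bound on the off-support coefficients), one formula gives tightness both at the generating tour and at every reordering of the stretch that preserves the tour length.

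**Keywords:** Traveling Salesman Problem, Perspective Formulation, Minkowski Sum, Benders Decomposition

## 1 Introduction

In the Close-Enough Traveling Salesman Problem (CETSP), a customer is served as soon as the route enters a disk around it. A solution therefore consists of a visiting order and a point in each disk, and an exact model has to couple these two decisions.

Araya et al. [1] study three mixed-integer second-order cone programming (MISOCP) models for the problem, called arc-based (ABF), perspective-based (PBF), and sequence-based (SBF). Their main structural result is that the relaxation of PBF dominates that of ABF [1, Proposition 1]. They add that the dominance can be strict, and that SBF is comparable with neither model [1, Propositions 2–4]. Their other principal result concerns the cuts obtained from the dual of PBF. These are valid, tight at the generating tour, and, under suitable assumptions, tight at its equal-length reorderings [1, Section 5.2.1 and Proposition 6].

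The tools we use are known. Grossmann and Lee [2] compare hull and big-M relaxations for general convex disjunctions. Marcucci et al. [3] write perspective constraints in terms of sets, recover a vertex position by summing its copies, and interpret dual multipliers as vertex potentials. The inclusion on which our dominance proof rests appears as a constraint in the model of Marcucci [4, (17d)]. Vertex penalties that cancel around a tour go back to Held and Karp [5], and our separation argument is the usual proof of minimum-norm duality [6].

In this note, we prove the above results of [1] at full strength, treating the disks as convex sets. For dominance, we keep the point constructed in [1] but verify it differently: all arcs at a location except one are merged into a single point of its disk. This removes the expansion around the centers, the termwise norm estimates, and the separate estimate for the neighborhood constraints. For the cuts, the proof in [1] forms a conic dual, relies on conic strong duality, eliminates most of the multipliers, and then compares sums along two paths. We replace these steps with one separating hyperplane and one identity, which splits an arc coefficient into a term for each endpoint. No result of [1] is assumed.

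Section 2 fixes the notation, Section 3 compares the formulations, Section 4 treats the cuts, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Problem description

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $A$ be the set of ordered pairs of distinct elements of $N$, called arcs. Location $i$ has a closed disk $D_i\subset\mathbb R^2$ with center $c_i$ and radius $r_i\ge0$. The depot is $D_1=\{c_1\}$. A *tour* is the incidence vector $x\in\{0,1\}^A$ of a directed Hamiltonian cycle. Its arc set is $S(x)$, and its length is

$$L(x)=\min\Big\{\sum_{(i,j)\in S(x)}\|p_i-p_j\| : p_i\in D_i\ \ \forall i\in N\Big\}.$$

Sums of sets are Minkowski sums. Every nonempty convex set $D$ satisfies

$$sD+tD=(s+t)D,\qquad \forall s,t\ge0. \tag{1}$$

Indeed, if $s+t>0$ and $y,y'\in D$, then $(sy+ty')/(s+t)\in D$. The reverse inclusion and the case $s=t=0$ are immediate.

## 3 MISOCP formulations

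We state the models of [1] in set notation. For weights $t_i\ge0$, the set $\sum_i t_iD_i$ is the disk with center $\sum_i t_ic_i$ and radius $\sum_i t_ir_i$, so the inclusions below are exactly the conic constraints of [1].

Let $\mathcal X$ be the set of tours, and let $M_{ij}=r_i+\|c_i-c_j\|+r_j$, the largest distance from a point of $D_i$ to a point of $D_j$. Both ABF and PBF minimize $\sum_{(i,j)\in A}d_{ij}$ with $x\in\mathcal X$ and $d\ge0$. The remaining constraints of ABF are

$$p_i\in D_i,\qquad\forall i\in N, \tag{2a}$$

$$\|p_i-p_j\|\le d_{ij}+M_{ij}(1-x_{ij}),\qquad\forall (i,j)\in A. \tag{2b}$$

In PBF, each arc carries its own copies of its endpoints:

$$p_i^{ij}\in x_{ij}D_i,\quad p_j^{ij}\in x_{ij}D_j,\qquad\forall (i,j)\in A, \tag{3a}$$

$$\|p_i^{ij}-p_j^{ij}\|\le d_{ij},\qquad\forall (i,j)\in A, \tag{3b}$$

$$\sum_{j\ne i}p_i^{ij}=\sum_{k\ne i}p_i^{ki},\qquad\forall i\in N. \tag{3c}$$

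Finally, SBF assigns locations to stages through a permutation matrix $z$ with $z_{11}=1$. With the convention $q_{n+1}=q_1$, it minimizes $\sum_k t_k$ subject to

$$q_k\in\sum_{i\in N}z_{ik}D_i,\qquad \|q_k-q_{k+1}\|\le t_k,\qquad\forall k\in N. \tag{4}$$

### 3.1 Comparison of the relaxations

In the continuous relaxation of SBF, $z$ is doubly stochastic with $z_{11}=1$. In those of ABF and PBF, $x$ ranges over the relaxation $\overline{\mathcal X}$ of a common formulation of $\mathcal X$, with any auxiliary variables projected out. We only use that $\overline{\mathcal X}$ is convex, contains every tour, and satisfies $x\ge0$ and the degree equations

$$\sum_{j\ne i}x_{ij}=\sum_{k\ne i}x_{ki}=1,\qquad\forall i\in N.$$

Let $V^F$ be the value of the relaxation of model $F$. The main result is the following [1, Proposition 1].

**Proposition 1.** *If $(x,d)$ extends to a feasible point of the relaxation of PBF, then it extends to a feasible point of the relaxation of ABF with the same $\overline{\mathcal X}$. Hence $V^{ABF}\le V^{PBF}$.*

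The next statement is [1, Proposition 3]. Let $\bar D=\frac1{n-1}\sum_{i\ge2}D_i$. Its center $\bar c$ and radius $\bar r$ are the means of the non-depot centers and radii.

**Proposition 2.** $V^{SBF}=2\operatorname{dist}(c_1,\bar D)=2\max\{0,\|c_1-\bar c\|-\bar r\}$.

Two instances then suffice for both strictness and incomparability [1, Propositions 2 and 4].

**Proposition 3.** *Let $e=(1,0)$, and let $D$ be the disk with center $e$ and radius $1$. For every $\overline{\mathcal X}$ as above:*

*(a) the instance $D_1=\{0\}$, $D_2=\{-e\}$, $D_3=D$ has $V^{SBF}=0$, $V^{ABF}=1$, and $V^{PBF}=2$;*

*(b) the instance $D_1=\{0\}$, $D_2=D_3=D$, $D_4=\{2e\}$ has $V^{ABF}=V^{PBF}=0$ and $V^{SBF}=4/3$.*

*Thus the dominance in Proposition 1 can be strict, and the relaxation of SBF is incomparable with each of the other two.*

## 4 Dual cuts

The decompositions of [1] choose a tour $\hat x$ in a master problem and then add a linear lower bound on $L$. We describe this bound through the positively homogeneous functions

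$$\varphi_i(g)=\min_{p\in D_i}g^\top p=c_i^\top g-r_i\|g\|.$$

### 4.1 Construction

Fix a tour $\hat x$. A *labeling* $\gamma$ assigns a vector $\gamma_{ij}$ of the closed unit ball $B$ to each arc of $S(\hat x)$. Let $\gamma_i^+$ and $\gamma_i^-$ be the labels of the arcs of $\hat x$ leaving and entering $i$, and define

$$\Delta_i=\gamma_i^+-\gamma_i^-,\qquad \eta_i=\tfrac12(\gamma_i^++\gamma_i^-),\qquad \Phi(\gamma)=\sum_{i\in N}\varphi_i(\Delta_i).$$

Take any labeling $\gamma$ that maximizes $\Phi$, and extend it by choosing arbitrary vectors $\gamma_{ij}\in B$ on the off-support arcs, that is, those outside $S(\hat x)$. The bound is

$$\mathrm{LB}(x)=\sum_{(i,j)\in A}w_{ij}(\gamma_{ij})\,x_{ij},\qquad w_{ij}(g)=\varphi_i(g-\eta_i)+\varphi_j(\eta_j-g). \tag{5}$$

This is the construction of [1]. Expanding $\varphi_i$ shows that maximizing $\Phi$ is their reduced dual (16), up to an additive constant, and that $-w_{ij}(\gamma_{ij})$ is their coefficient $C_{ij}$ in (17). Their cuts (15) and (18) both require the master objective to be at least $\mathrm{LB}(x)$. Their assumption on the off-support coefficients reads

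$$w_{ij}(\gamma_{ij})\ge\max\{w_{ij}(\eta_i),w_{ij}(\eta_j)\},\qquad\forall (i,j)\notin S(\hat x). \tag{6}$$

It can always be met by taking $\gamma_{ij}$ to be the better of $\eta_i,\eta_j\in B$.

### 4.2 Validity and tightness

Call a tour $x$ *compatible* if each arc $(i,j)\in S(x)\setminus S(\hat x)$ satisfies

$$\gamma_i^+=\gamma_j^-\in\{\eta_i,\eta_j\}.$$

Here $\gamma_i^\pm$ and $\eta_i$ always refer to $\hat x$.

**Proposition 4.** *For the construction above:*

*(a) the maximum of $\Phi$ is $L(\hat x)$;*

*(b) $\mathrm{LB}(x)\le L(x)$ for every tour $x$;*

*(c) $\mathrm{LB}(\hat x)=L(\hat x)$ and, if (6) holds, $\mathrm{LB}(x)\ge L(\hat x)$ for every compatible tour $x$.*

Reorderings of a constantly labeled stretch are compatible, which gives [1, Proposition 6].

**Corollary 1.** *Assume (6), and let $a,v_1,\dots,v_k,b$, with $k\ge1$, be a path of $\hat x$ whose arcs all have the same label. If $x$ is obtained from $\hat x$ by permuting $v_1,\dots,v_k$, then*

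$$L(x)\ge \mathrm{LB}(x)\ge \mathrm{LB}(\hat x)=L(\hat x).$$

*In particular, the cut is tight at $x$ whenever $L(x)=L(\hat x)$.*

## 5 Conclusions

The dominance of PBF over ABF follows from merging scaled points of a convex set. The tightness of the dual cuts follows from splitting an arc coefficient between its endpoints. Neither argument uses centers or radii, so Propositions 1 and 4 hold for nonempty compact convex neighborhoods in any Euclidean space, with $M_{ij}$ and $\varphi_i$ defined as the corresponding maximum and minimum. Under (6), Proposition 4 also covers the simultaneous reordering of several disjoint, constantly labeled stretches.

We have not revisited the geometric criteria of [1] for a stretch to have constant labels, its coefficient optimization algorithm, or its counterexample to earlier Benders cuts. None of them is needed here.

## Appendix A Proofs for the relaxations

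### A.1 Dominance

*Proof of Proposition 1.* Let $p_i$ be the common value of the two sides of (3c), and fix an arc $(i,j)$. The other arcs leaving $i$ have total weight $1-x_{ij}$, and so do the other arcs entering $j$. By (3a) and (1), there are $y\in D_i$ and $y'\in D_j$ with

$$p_i=p_i^{ij}+(1-x_{ij})\,y,\qquad p_j=p_j^{ij}+(1-x_{ij})\,y'.$$

The first equation gives $p_i\in x_{ij}D_i+(1-x_{ij})D_i=D_i$, which is (2a). Subtracting the two equations and using (3b) and $\|y-y'\|\le M_{ij}$ gives (2b). □

### A.2 The value of SBF

The averaging idea is that of [1], with (1) replacing the estimates on centers and radii.

*Proof of Proposition 2.* Since $z_{11}=1$, we have $q_1=c_1$, and $(z_{ik})_{i,k\ge2}$ is doubly stochastic. Summing the inclusions in (4) over $k\ge2$ and applying (1) shows that the mean $\bar q$ of $q_2,\dots,q_n$ lies in $\bar D$. The closed polygon $q_1,\dots,q_n$ travels from $c_1$ to each $q_k$ and back, so

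$$\sum_k t_k\ge2\max_k\|q_k-c_1\|\ge2\|\bar q-c_1\|\ge2\operatorname{dist}(c_1,\bar D).$$

The bound is attained by setting $z_{ik}=1/(n-1)$ for $i,k\ge2$ and placing $q_2,\dots,q_n$ at the point of $\bar D$ closest to $c_1$. □

### A.3 The two instances

Both instances are variants of examples in [1], from which we also take the device of averaging a tour with its reverse. Such an average lies in $\overline{\mathcal X}$ by convexity.

*Proof of Proposition 3.* In (a) we have $\bar c=0$, and in (b) we have $\bar c=\frac43e$ and $\bar r=\frac23$. Proposition 2 gives both values of $V^{SBF}$.

(a) The degree equations give $x_{12}=1-x_{32}=x_{31}=1-x_{21}$. In ABF, $\|p_1-p_2\|=M_{12}=M_{21}=1$, so $d_{12}+d_{21}\ge x_{12}+x_{21}=1$. This value is attained by $x\equiv\frac12$, $p_3=0$, $d_{12}=d_{21}=\frac12$, and all other $d_{ij}=0$, because $p_1=p_3$ and $\|p_2-p_3\|=1\le\frac32=\frac12M_{23}$.

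In PBF, (3a) and (3b) imply $d_{ij}\ge x_{ij}\operatorname{dist}(D_i,D_j)$. The arcs incident to location 2 have total weight 2, and $D_2$ is at distance 1 from both other disks. Hence $V^{PBF}\ge2$, and the tour through $0,-e,0$ attains this value.

(b) Let $x$ be the average of the tour $1\to2\to4\to3\to1$ and its reverse. Set both copies equal to $e$ on the four arcs of positive weight incident to location 4, and set all other copies to $0$. Then (3a) holds because $0,2e\in D$. Constraint (3b) holds with $d=0$, and (3c) holds because opposite arcs carry the same copies. Thus $0\le V^{ABF}\le V^{PBF}=0$. □

## Appendix B Proofs for the cuts

We use the separating hyperplane theorem: if $K$ and $U$ are disjoint nonempty convex subsets of a Euclidean space, then some $\gamma\ne0$ satisfies $\inf_{y\in K}\langle\gamma,y\rangle\ge\sup_{y\in U}\langle\gamma,y\rangle$.

*Proof of Proposition 4.* (a) Let $K$ be the compact convex set of vectors $y=(p_i-p_j)_{(i,j)\in S(\hat x)}$ with $p_i\in D_i$ for all $i$, and write $|y|=\sum\|y_{ij}\|$. Since $\langle\gamma,y\rangle=\sum_i\Delta_i^\top p_i$, we have

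$$\Phi(\gamma)=\min_{y\in K}\langle\gamma,y\rangle,\qquad L(\hat x)=\min_{y\in K}|y|.$$

The Cauchy–Schwarz inequality gives $\Phi(\gamma)\le L(\hat x)$ for every labeling. If $L(\hat x)=0$, the zero labeling attains equality. Otherwise, separate $K$ from $U=\{y:|y|<L(\hat x)\}$, and scale the separating vector so that $\max\|\gamma_{ij}\|=1$. It is then a labeling with $\Phi(\gamma)\ge\sup_{y\in U}\langle\gamma,y\rangle=L(\hat x)$.

(b) Let $p$ attain $L(x)$. For every arc $(i,j)$ and every $g\in B$,

$$w_{ij}(g)\le(g-\eta_i)^\top p_i+(\eta_j-g)^\top p_j\le\|p_i-p_j\|-\eta_i^\top p_i+\eta_j^\top p_j.$$

Take $g=\gamma_{ij}$ and sum over $S(x)$. The terms in $\eta$ cancel, leaving $\mathrm{LB}(x)\le L(x)$.

(c) If $g=\gamma_i^+=\gamma_j^-$, then $g-\eta_i=\frac12\Delta_i$ and $\eta_j-g=\frac12\Delta_j$, so

$$w_{ij}(g)=\tfrac12\varphi_i(\Delta_i)+\tfrac12\varphi_j(\Delta_j). \tag{7}$$

Around any tour, the right-hand side of (7) sums to $\Phi(\gamma)=L(\hat x)$. On each arc of $\hat x$, the coefficient $w_{ij}(\gamma_{ij})$ equals this right-hand side, so $\mathrm{LB}(\hat x)=L(\hat x)$. On any other arc of a compatible tour $x$, identity (7) applies with some $g\in\{\eta_i,\eta_j\}$, and (6) gives $w_{ij}(\gamma_{ij})\ge w_{ij}(g)$. Hence $\mathrm{LB}(x)\ge L(\hat x)$. □

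*Proof of Corollary 1.* Let $u$ be the common label. A new arc $(i,j)$ of $x$ starts in $\{a,v_1,\dots,v_k\}$ and ends in $\{v_1,\dots,v_k,b\}$, so $\gamma_i^+=\gamma_j^-=u$. At least one of its ends is some $v_l$, and $\eta_{v_l}=u$. Thus $x$ is compatible, and Proposition 4(b) and (c) apply. □
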